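\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\td}{\tilde{\delta}}
\newcommand{\WL}{W^{[\hat{\lambda}]}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}

\title{Why does iterative self-training converge?\\ A short proof for one-hidden-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative self-training repeatedly fits a network to a few labeled samples and to the pseudo labels that the previous network gives to unlabeled ones. Zhang, Wang, Liu, Chen and Xiong (2022) gave a convergence and generalization theorem for this method on one-hidden-layer ReLU networks with Gaussian inputs. We give a short, self-contained proof. An exact identity for the empirical gradient shows that each round moves the weights to a convex combination of the teacher and the ground truth, up to a small relative error. No population risk function or local convexity analysis is needed. The argument also yields linear convergence to the ground truth throughout the theorem's low labeled-data regime, with a constant that is polynomial in the condition number and independent of the width. This constant depends on the theorem's parameter $p\in(1/2,1]$, and an example shows that the dependence is unavoidable when the inner loops are run to convergence.
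\end{abstract}

\section{Introduction}

Self-training \citep{Scu65,Lee13} is a way to use unlabeled data when labels are scarce. A teacher model labels the unlabeled inputs, a student is trained on both the true and the pseudo labels, and the student becomes the next teacher. The objective is nonconvex and changes in every round, which makes the method hard to analyze even for shallow networks.

\citet{ZWLCX22} studied this iteration for one-hidden-layer ReLU networks. Their main result (Theorem~1 there and here) bounds the distance from the iterates to a point $\WL$ between the initial model and the ground truth $W^*$, and deduces a bound on the distance to $W^*$. Their proof introduces a family of auxiliary population risks. It bounds the Hessians of these risks on a neighborhood, using a lemma of \citet{ZSJB17} and a perturbation estimate, and then compares empirical and population gradients through a four-term decomposition. A separate induction gives convergence to $W^*$ in part of the parameter range. We know of no other proof.

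\paragraph{Contributions.} We replace that analysis by the study of one perturbed linear recursion.

\textbf{1. A short proof of the main theorem.} The empirical gradient is exactly a weighted sum of two matrices applied to $W-W^*$ and to $W$ minus the teacher. Both matrices are close to one fixed Gram matrix. The only outside results we use are the Vapnik--Chervonenkis (VC) uniform law, the Gaussian sample covariance bound, and Parseval's identity for Hermite polynomials.

\textbf{2. Zero generalization error in the whole regime.} The same argument shows that the iterates converge linearly to $W^*$ under the hypotheses of Theorem~\ref{thm:main}. It covers reused batches and initial models that depend on the data.

\textbf{3. A polynomial constant.} The theorem asks for a constant polynomial in the condition number $\kappa$ of $W^*$. The original proof contains the factor $\gamma=\prod_j(\sigma_j/\sigma_K)$, which can equal $\kappa^{K-1}$ for a network of width $K$. Our proof has no such factor.

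\subsection{Related works}

\textbf{Theory of self-training.} Besides \citet{ZWLCX22}, whose setting and statement we take over, there are analyses for linear classifiers \citep{OG20}, for deep networks under an expansion assumption \citep{WSCM21}, and for overparameterized linear regression \citep{WYS26}. The pseudo-label loss penalizes changes in the network's outputs. Such penalties are known to act as proximal, or natural gradient, steps \citep{PB14,BRK19}, and this is the intuition behind our proof.

\textbf{Supervised learning of one-hidden-layer networks.} \citet{ZSJB17} bounded the Gram matrix from below by a change of variables in the Gaussian measure, at the cost of the factor $\gamma$. We make the change of variables in a single Hermite component instead. Hermite expansions were used for these networks by \citet{GLM18}, and for least eigenvalues by \citet{OS19}. \citet{ZYWG19} wrote the ReLU gradient in terms of sample covariances restricted to pairs of halfspaces, and analyzed gradient descent without resampling. We use the same matrices, but need a larger neighborhood and fewer samples than their result allows.

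\textbf{Probabilistic and algorithmic tools.} The truncation and VC argument in Lemma~\ref{lem:uniform} is adapted from \citet[Section~2.2]{KM15}. Lemma~\ref{lem:linear} is a form of the classical heavy-ball calculation \citep{Pol64}; see \citet{WLA21} for a related treatment with perturbations.

Section~\ref{sec:problem} describes the model and the algorithm, Section~\ref{sec:results} states the results and the proof idea, and Section~\ref{sec:conclusion} concludes. The complete proof occupies Appendices~\ref{app:lemmas}--\ref{app:lemmaproofs}. Appendix~\ref{app:limits} contains two examples that the proof does not use.

\section{Formalizing self-training: model, algorithm, and notation}\label{sec:problem}

\textbf{Model and assumptions.} For $W=[w_1,\dots,w_K]\in\R^{d\times K}$, let
\[
g(W;x)=\frac1K\sum_{j=1}^K\phi(w_j^Tx),\qquad \phi(z)=\max\{z,0\},\qquad \phi'(z)=\one\{z>0\}.
\]
The ground truth $W^*$ has singular values $\sigma_1\ge\dots\ge\sigma_K>0$, and $\kappa=\sigma_1/\sigma_K$. We are given $N$ labeled inputs $x\sim\mathcal N(0,\delta^2I_d)$ with labels $g(W^*;x)$, and $M\ge1$ unlabeled inputs $\tilde x\sim\mathcal N(0,\td^2I_d)$, all independent. The columns of $W^*$ are ordered once and for all to match the initial model $W^{(0)}$.

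\textbf{Iterative self-training.} Fix weights $\lambda+\tl=1$. Given a teacher $U$, a labeled batch $\mathcal D_t$ and an unlabeled batch $\tilde{\mathcal D}_t$, the empirical risk is
\[
\hat f_t(W)=\frac{\lambda}{2|\mathcal D_t|}\sum_{x\in\mathcal D_t}\big(g(W;x)-g(W^*;x)\big)^2
+\frac{\tl}{2|\tilde{\mathcal D}_t|}\sum_{\tilde x\in\tilde{\mathcal D}_t}\big(g(W;\tilde x)-g(U;\tilde x)\big)^2 .
\]
We normalize its gradient as $\Gamma_t=K^2(\lambda\delta^2+\tl\td^2)^{-1}\nabla\hat f_t$, which only rescales the step size $\eta$.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{Table 1: Round $\ell$ of self-training}

(S1) Take $U=W^{(\ell)}$ as the teacher and set $W_{-1}=W_0=U$.

(S2) For $t=0,\dots,T-1$, set $W_{t+1}=W_t-\eta\,\Gamma_t(W_t)+\beta(W_t-W_{t-1})$.

(S3) Return the student $W^{(\ell+1)}=W_T$.}}
\end{center}

\textbf{Notation.} Let $q\ge2$, and let $c=c(\kappa)$ be the constant in the theorems below. As in \citet{ZWLCX22}, put
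\[
\hl=\frac{\lambda\delta^2}{\lambda\delta^2+\tl\td^2},\qquad
\WL=\hl W^*+(1-\hl)W^{(0)},\qquad
N^*=c\,\mu^{*2}K^3d\log q .
\]
That paper also defines $\mu^2=(\lambda\delta^2+\tl\td^2)/(\lambda\rho(\delta)+\tl\rho(\td))$ and writes $\mu^*$ for the value of $\mu$ at small variances. Its positive function $\rho$ is a minimum of three terms, one of which equals $(\frac14-\frac1{2\pi})\delta^2$ for ReLU. Hence $\mu,\mu^*\ge3$, and we use nothing else about these two numbers.

\textbf{Mini-batches.} The original proof applies its sample-size conditions to each batch. We ask for less. The batches are selected independently of the data, each holds at least a fraction $(cK)^{-1/2}$ of its data set, and at most $q^d$ distinct batches of each kind occur. They may be disjoint, overlapping, or all equal to the full data set.

\section{Theoretical results}\label{sec:results}

\subsection{Informal key findings}

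\textbf{1. Each round is an averaging step.} The student is approximately $\hl W^*+(1-\hl)U$. So $\WL$ describes the first round, and each later round shrinks the error by about $1-\hl$ again.

\textbf{2. The bound relative to $\WL$ follows from this contraction.} The hypotheses force $\hl>1/2$, so the actual rate, about $1-\hl$, is better than the rate $\hl$ in Theorem~\ref{thm:main}.

\subsection{Formal theory with few labeled data}

\textit{Takeaways of Theorem~\ref{thm:main}:} The iterates approach a neighborhood of $\WL$ at a linear rate, and the final error is at most about $2(1-\hl)$ times the initial one.

\begin{theorem}[{\citealp[Theorem~1]{ZWLCX22}}]\label{thm:main}
Fix $p\in(1/2,1]$. There is a polynomial $c=c(\kappa)$ with the following property. Assume
\begin{gather}
\|W^{(0)}-W^*\|_F\le \frac{\|W^*\|_F}{p\,c\,\mu^2K^{3/2}},\label{eq:init}\\
\max\Big\{\frac1K,\;p-\frac{2p-1}{\mu\sqrt K}\Big\}^2N^*\le N\le N^*,\label{eq:N}\\
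\max\Big\{\frac1K,\;p-\frac{2p-1}{\mu\sqrt K}\Big\}\le\hl\le\min\Big\{\sqrt{\frac N{N^*}},\;p+\frac{2p-1}{\mu\sqrt K}\Big\},\label{eq:lambda}\\
M\ge(2p-1)^{-2}c\,\mu^2(1-\hl)^2K^3d\log q,\label{eq:M}
\end{gather}
and put $\theta=\mu(1-\hl)\sqrt{cK^3d\log q/M}$. Choose $\eta$ and $\beta$ as in Theorem~\ref{thm:zero}, and let $T$ be large enough. Then, with probability at least $1-q^{-d}$, for every $L\ge0$,
\begin{equation}\label{eq:main1}
\|W^{(L)}-\WL\|_F\le\big((1+\theta)\hl\big)^L\|W^{(0)}-\WL\|_F+(1+\theta)\|W^*-\WL\|_F ,
\end{equation}
and for all large $L$ (in the limit $L\to\infty$ if $\hl=1$),
\begin{equation}\label{eq:main2}
\|W^{(L)}-W^*\|_F\le2(1+\theta)(1-\hl)\|W^{(0)}-W^*\|_F .
\end{equation}
\end{theorem}

The original writes $\Theta(\mu(1-\hl)/\sqrt M)$ for $\theta$; the hidden factor above is the one in its Theorem~3. It also writes $\|\cdot\|_2$ for the first norm on the right of \eqref{eq:main1}, which we read on vectorized weights, as in its appendix. Two further points are left implicit there.

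\textbf{Dependence on $p$.} One polynomial $c(\kappa)$ serves for \eqref{eq:main2} over all $p$, and one serves for \eqref{eq:main1} over any range $p\ge p_0>1/2$. No single polynomial serves for \eqref{eq:main1} over all of $(1/2,1]$ if the inner loops are run to convergence. Read with that uniformity, the statement is false by Proposition~\ref{prop:limits}(i).

\textbf{Selection of the step size.} The original statement does not fix $\eta$ or $\beta$. If the unlabeled batches have at least $d\log q$ points, every constant $\eta\le1/K$ works, and both bounds hold even with $\theta$ replaced by $0$. Condition \eqref{eq:M} permits smaller batches when $\hl$ is close to $1$, and then we take $\eta$ proportional to $1/T$. Proposition~\ref{prop:limits}(ii) shows that \eqref{eq:main1} can fail in this range if the inner loops are run to convergence.

\subsection{Formal theory of zero generalization error}

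\textit{Takeaways of Theorem~\ref{thm:zero}:} Under the same hypotheses, the iterates converge linearly to $W^*$.

\begin{theorem}\label{thm:zero}
Let $0<\eps\le1/6$, $h=(192\pi\kappa^{10})^{-1}$ and $c=C_0\eps^{-5}\kappa^{50}$, where $C_0$ is a large absolute constant. Assume \eqref{eq:N}--\eqref{eq:M} for some $p\in(1/2,1]$. With probability at least $1-q^{-d}$, the following holds for every $W^{(0)}$ satisfying \eqref{eq:init} and every $\ell\ge0$.

\emph{(a)} Suppose every unlabeled batch has at least $d\log q$ points. Let $0<\eta\le1/K$ and
\begin{equation}\label{eq:params}
(\beta,\nu)=(0,\ \eta h)\qquad\text{or}\qquad(\beta,\nu)=\big((1-\sqrt{\eta h})^2,\ \tfrac12\sqrt{\eta h}\big).
\end{equation}
If $T\ge T_0:=\lceil\nu^{-1}\log(4/\eps)\rceil$, then
\begin{equation}\label{eq:round}
\big\|W^{(\ell+1)}-\hl W^*-(1-\hl)W^{(\ell)}\big\|_F\le\eps\,\|W^{(\ell)}-W^*\|_F .
\end{equation}
In particular, each round multiplies the distance to $W^*$ by at most $1-\hl+\eps\le2/3$.

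\emph{(b)} For any batch sizes permitted in Section~\ref{sec:problem}, let $\beta=0$ and $\eta=\tau/T$ with $T\ge1$. Then each round multiplies the distance to $W^*$ by at most $\varrho$. Here $\tau>0$ and $\varrho<1$ depend only on $\kappa,K,d,q$.
\end{theorem}

We use (b) only when (a) does not apply, and we have not optimized the exponents in $c$. With momentum and $\eta=1/K$, we have $T_0\le\frac12\sqrt{cK}$. So, for $q$ a large constant, one may split each data set evenly into $T_0$ disjoint batches, as in the original algorithm. Theorem~2 of \citet{ZWLCX22} states convergence to $W^*$ for $p=1$ with a different rate, which we do not reprove.

\subsection{The main proof idea}

Along any segment, the change in a ReLU is its average slope times the change in its argument. This gives the exact formula
\begin{equation}\label{eq:grad}
\Gamma_t(W)=\hl\,A\,(W-W^*)+(1-\hl)\,B\,(W-U),
\end{equation}
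where $A$ and $B$ are averages of empirical Gram matrices. If both equaled the population Gram matrix $H$ at $W^*$, the right side would be $H(W-Z)$ with $Z=\hl W^*+(1-\hl)U$. The inner loop would then be a stable linear recursion converging to $Z$. The proof checks that $H$ is positive definite, that $A$ and $B$ are uniformly close to $H$, and that the recursion tolerates the difference.

\section{Conclusion}\label{sec:conclusion}

Near the ground truth, a round of self-training averages the teacher with $W^*$. This one fact gives both bounds of \citet{ZWLCX22} and exact recovery. It also helps to interpret them: $N^*$ is a sufficient sample size with an unspecified constant, and the bounds remain true without their $1/\sqrt M$ terms once the batches are moderately large. Showing a strict benefit from unlabeled data would therefore require a lower bound for supervised learning, which we do not address.

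\appendix
\section*{Appendix}

\section{Notations and preliminary lemmas}\label{app:lemmas}

Write $a=\hl$, $b=1-\hl$ and $E_\ell=W^{(\ell)}-W^*$. We treat weights as vectors in $\R^{dK}$ with Euclidean norm $\|\cdot\|=\|\cdot\|_F$. The letter $C$ denotes absolute constants. From now on, labeled inputs are divided by $\delta$ and unlabeled inputs by $\td$, so all inputs are standard Gaussian. For a batch $S$, define
\[
\psi(W;x)=\big(\phi'(w_j^Tx)\,x\big)_{j=1}^K\in\R^{dK},\qquad
H_S(W,V)=\frac1{|S|}\sum_{x\in S}\psi(W;x)\psi(V;x)^T,
\]
and let $H=\E\,\psi(W^*;x)\psi(W^*;x)^T$. The next three lemmas are proved in Appendix~\ref{app:lemmaproofs}.

\begin{lemma}\label{lem:gram}
$hI\preceq H\preceq KI$, where $h=(192\pi\kappa^{10})^{-1}$.
\end{lemma}

\begin{lemma}\label{lem:uniform}
Let $S$ consist of $n$ independent standard Gaussian vectors, let $\zeta=(d\log q)/n$, and let $r<\sigma_K$. With probability at least $1-\frac12q^{-2d}$, all $W,V$ within distance $r$ of $W^*$ satisfy
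\[
\|H_S(W,V)-H\|_\op\le CK(\zeta^{2/5}+\zeta)+2Kr/\sigma_K .
\]
\end{lemma}

\begin{lemma}\label{lem:linear}
Let $0<\eta\le1/K$ and let $(\beta,\nu)$ be as in \eqref{eq:params}. If $D_{-1}=D_0$ and $D_{t+1}=D_t-\eta(HD_t+\xi_t)+\beta(D_t-D_{t-1})$, then for $t\ge1$,
\[
\|D_t\|\le2e^{-\nu t}\|D_0\|+h^{-1}\max_{s<t}\|\xi_s\| .
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:zero}}

\textbf{The good event.} Since $\mu\ge3$, condition \eqref{eq:lambda} gives
\begin{equation}\label{eq:a}
a\ge p-\frac{2p-1}3=\frac12+\frac{2p-1}6 .
\end{equation}
Let $\mathcal B$ be the ball of radius $r=\sigma_K/(K\sqrt c)$ around $W^*$. As $\|W^*\|\le\sqrt K\kappa\sigma_K$ and $\kappa\le\sqrt c$, condition \eqref{eq:init} gives $\|E_0\|\le r/4$.

Give a batch $S$ the weight $\omega=a$ if it is labeled and $\omega=b$ if it is not. By \eqref{eq:lambda} and \eqref{eq:M}, its data set has at least $\omega^2cK^3d\log q$ points. Hence $|S|\ge\omega^2\sqrt c\,K^{5/2}d\log q$, and so $\omega K\zeta^{2/5}\le c^{-1/5}$. In particular, every labeled batch has at least $d\log q$ points. Apply Lemma~\ref{lem:uniform} to each of the at most $2q^d$ batches. With probability at least $1-q^{-d}$, for all batches $S$ and all $W,V\in\mathcal B$,
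\begin{align}
\omega\|H_S(W,V)-H\|_\op&\le Cc^{-1/5}\le\eps h/16\qquad\text{if }|S|\ge d\log q,\label{eq:close}\\
\|H_S(W,V)\|_\op&\le\Lambda:=CKd\log q\qquad\quad\text{in all cases},\label{eq:crude}
\end{align}
provided $C_0$ is large. We may assume $\Lambda\ge K$. The rest of the proof is deterministic.

\textbf{The gradient identity.} For every $x$, the fundamental theorem of calculus gives
\[
K\big(g(W;x)-g(V;x)\big)=\int_0^1\psi\big(V+s(W-V);x\big)^T(W-V)\,ds .
\]
Also $K\nabla g(W;x)=\psi(W;x)$. Both $g$ and $\psi$ are positively homogeneous in $x$, so rescaling the inputs produces the factors $\delta^2$ and $\td^2$. This proves \eqref{eq:grad} with
\[
A=\int_0^1H_{\mathcal D_t}\big(W,W^*+s(W-W^*)\big)\,ds,\qquad
B=\int_0^1H_{\tilde{\mathcal D}_t}\big(W,U+s(W-U)\big)\,ds .
\]
For $W,U\in\mathcal B$, these averages inherit the bounds \eqref{eq:close} and \eqref{eq:crude}.

Now consider one round, with teacher $U$ and $\cE=\|U-W^*\|\le r/4$. In both parts we show that the student is at least as close to $W^*$ as the teacher, so the same analysis applies to every round.

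\textbf{Part (a).} Put $Z=aW^*+bU$ and $D_t=W_t-Z$, so that $\|D_0\|\le\cE$. By \eqref{eq:grad},
\[
\Gamma_t(W_t)=HD_t+\xi_t,\qquad \xi_t=a(A-H)(W_t-W^*)+b(B-H)(W_t-U).
\]
If $\|D_t\|\le3\cE$, then $W_t$ is within $4\cE$ of both $W^*$ and $U$. It then lies in $\mathcal B$, and \eqref{eq:close} gives $\|\xi_t\|\le\eps h\cE/2$. By Lemma~\ref{lem:linear} and induction on $t$,
\[
\|D_t\|\le(2e^{-\nu t}+\eps/2)\,\cE\le3\cE\qquad\text{for all }t\le T .
\]
For $T\ge T_0$ we get $\|D_T\|\le\eps\cE$, which is \eqref{eq:round}. Hence $\|W_T-W^*\|\le(b+\eps)\cE\le\frac23\cE$.

\textbf{Part (b).} Here the student stays so close to the teacher that the unlabeled term is negligible. Take $\tau=h/(8\Lambda^2)$. Let $t<T$ and suppose $\|W_s-W^*\|\le\cE$ for all $s\le t$. By \eqref{eq:grad} and \eqref{eq:crude}, $\|\Gamma_s(W_s)\|\le2\Lambda\cE$, so $\|W_t-U\|\le2\Lambda\tau\cE$. By Lemma~\ref{lem:gram}, \eqref{eq:close} and $a\ge1/2$, we have $\|I-\eta aA\|_\op\le1-\eta h/3$. Therefore \eqref{eq:grad} gives
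\[
\|W_{t+1}-W^*\|\le(1-\eta h/3)\|W_t-W^*\|+\eta h\cE/4 .
\]
By induction, $\|W_t-W^*\|\le\big(\frac34+\frac14(1-\eta h/3)^t\big)\cE\le\cE$ for all $t\le T$. At $t=T$ this is the claim, with $\varrho=(3+e^{-\tau h/3})/4$. \qed

\section{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:zero} with any $\eps\le(2p-1)/6$, so that $b+2\eps\le a$ by \eqref{eq:a}. In both parts $E_L\to0$, which gives \eqref{eq:main2}. For \eqref{eq:main1}, note that
\[
W^{(L)}-\WL=E_L-bE_0,\qquad\|W^{(0)}-\WL\|=a\|E_0\|,\qquad\|W^*-\WL\|=b\|E_0\| .
\]
The case $L=0$ is trivial, so let $L\ge1$.

Suppose part (a) applies. Then $\|E_{\ell+1}-bE_\ell\|\le\eps\|E_\ell\|\le\eps(b+\eps)^\ell\|E_0\|$. Summing these errors and using the convexity of $s\mapsto s^L$,
\[
\|E_L-b^LE_0\|\le\big((b+\eps)^L-b^L\big)\|E_0\|\le\tfrac12(b+2\eps)^L\|E_0\|\le a^{L+1}\|E_0\| .
\]
Since $0\le b-b^L\le b$, we get $\|E_L-bE_0\|\le(a^{L+1}+b)\|E_0\|$. This is \eqref{eq:main1} with $0$ in place of $\theta$.

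Otherwise some unlabeled batch has fewer than $d\log q$ points. Then $M<\sqrt{cK}\,d\log q$, so $\theta\ge6b$. As $b\le1/2$,
\[
(1+\theta)a^2\ge(1+6b)(1-b)^2=1+b(1-2b)(4-3b)\ge1 .
\]
The right side of \eqref{eq:main1} is therefore at least $(1+b)\|E_0\|$. The left side is at most this, because $\|E_L\|\le\|E_0\|$ by part (b). \qed

\section{Proof of preliminary lemmas}\label{app:lemmaproofs}

\subsection{Proof of Lemma~\ref{lem:gram}}

Let $u_j=w_j^*/\|w_j^*\|$. For $\alpha=(\alpha_1,\dots,\alpha_K)\in\R^{dK}$, put $f(x)=\sum_j\one\{u_j^Tx>0\}\,\alpha_j^Tx$. Then $\alpha^TH\alpha=\E f^2$, which is at most $K\|\alpha\|^2$ by Cauchy--Schwarz.

For the lower bound we use Parseval's identity for Hermite polynomials \citep[Section~11.2]{OD14} in the following form. If $\E f(x+y)=\sum_k\langle Q_k,y^{\otimes k}\rangle$ is the Taylor expansion in $y$, with symmetric tensors $Q_k$, then $\E f^2=\sum_kk!\,\|Q_k\|_F^2$. With $\Phi$ the normal distribution function,
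\[
\E f(x+y)=\sum_j\Big(\alpha_j^Ty\;\Phi(u_j^Ty)+\alpha_j^Tu_j\;\Phi'(u_j^Ty)\Big).
\]
The part of degree four is $-Q(y)/(6\sqrt{2\pi})$, where
\[
Q(y)=\sum_j(v_j^Ty)(u_j^Ty)^3,\qquad v_j=\alpha_j-\tfrac34(\alpha_j^Tu_j)u_j,\qquad\|v_j\|\ge\tfrac14\|\alpha_j\| .
\]
Identifying a quartic form with its symmetric tensor, we obtain $\E f^2\ge\|Q\|_F^2/(3\pi)$.

Extend $[u_1,\dots,u_K]$ to a square matrix $G$ by an orthonormal basis of the orthogonal complement. Since $\sigma_K\le\|w_j^*\|\le\sigma_1$, the singular values of $G$ lie in $[1/\kappa,\kappa]$. The substitution $y=G^{-T}z$ multiplies the tensor norm by at most $\kappa^4$, and it turns $Q$ into
\[
\sum_{j\le K}\sum_{i\le d}(G^{-1}v_j)_i\;z_iz_j^3 .
\]
These monomials are distinct, and each occupies at most four entries of the symmetric tensor. So
\[
\kappa^8\|Q\|_F^2\ge\frac14\sum_j\|G^{-1}v_j\|^2\ge\frac{\|\alpha\|^2}{64\kappa^2},
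\]
and $\E f^2\ge h\|\alpha\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:uniform}}

Let $P$ and $P_n$ be the Gaussian and empirical measures. We use two standard facts, each of which holds with probability at least $1-2e^{-s}$.
\begin{itemize}
\item For a class of sets $\mathcal C$ of VC dimension $m$, $\sup_{J\in\mathcal C}|P_nJ-PJ|\le C\sqrt{(m+s)/n}$ \citep[Theorems~8.3.23 and~2.9.1]{Ver18}.
\item $\|P_nxx^T-I\|_\op\le C\big(\sqrt{(d+s)/n}+(d+s)/n\big)$ \citep[Theorem~4.6.1]{Ver18}.
\end{itemize}
Let $\mathcal C$ consist of the Boolean combinations of four affine halfspaces, so that $m\le Cd$ \citep{BEHW89}. Take $s=2d\log q+\log8$. With probability at least $1-\frac12q^{-2d}$, the two deviations are at most $C\sqrt\zeta$ and $C(\sqrt\zeta+\zeta)$.

The $(j,k)$ block of $H_S(W,V)-H$ is the symmetric matrix $P_n\one_Jxx^T-P\one_{J^*}xx^T$, where
\[
J=\{w_j^Tx>0,\ v_k^Tx>0\},\qquad J^*=\{w_j^{*T}x>0,\ w_k^{*T}x>0\}.
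\]
The norm of the whole matrix is at most $K$ times the largest norm of a block. It thus suffices to bound $|P_n\one_Jz^2-P\one_{J^*}z^2|$ for $z=u^Tx$ with $\|u\|=1$.

\emph{Sampling error.} Since $P(z^2-R)_+\le R^{-4}Pz^{10}$, the choice $R=\zeta^{-1/10}$ gives
\[
P_n\one_Jz^2\ge\int_0^RP_n\big(J\cap\{z^2>y\}\big)\,dy\ge P\one_Jz^2-CR^{-4}-CR\sqrt\zeta\ge P\one_Jz^2-C\zeta^{2/5}.
\]
The same holds for the complement of $J$. Subtracting that inequality from the covariance bound gives the upper estimate. Hence $|(P_n-P)\one_Jz^2|\le C(\zeta^{2/5}+\zeta)$.

\emph{Moving the halfspaces.} The vectors $w_j$ and $w_j^*$ form an acute angle $\vartheta$ with $\sin\vartheta\le r/\sigma_K$. Their halfspaces differ on a double wedge $\Omega$ of probability $\vartheta/\pi$. This wedge depends only on the direction of the projection of $x$ onto a plane. The length of that projection has second moment $2$, and it is independent of the direction, as is the rest of $x$. So $P\one_\Omega z^2\le2\vartheta/\pi\le\sin\vartheta\le r/\sigma_K$. The sets $J$ and $J^*$ differ only within two such wedges, so $|P\one_Jz^2-P\one_{J^*}z^2|\le2r/\sigma_K$. \qed

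\subsection{Proof of Lemma~\ref{lem:linear}}

For $\beta=0$, iterate $\|D_{t+1}\|\le(1-\eta h)\|D_t\|+\eta\|\xi_t\|$.

With momentum, put $m=1-\sqrt{\eta h}$, so that $\beta=m^2$. On the eigenspace of $H$ for an eigenvalue $\sigma\in[h,K]$, we can write $1+\beta-\eta\sigma=2m\cos\vartheta$ with $\vartheta\in[0,\pi/2]$. Let $S_k=\sin k\vartheta/\sin\vartheta$ (equal to $k$ if $\vartheta=0$), so that $|S_k|\le k$. On this eigenspace the recursion has the solution
\[
D_t=m^t\big(\cos t\vartheta+(\cos\vartheta-m)S_t\big)D_0-\eta\sum_{k=1}^tm^{k-1}S_k\,\xi_{t-k}.
\]
Since $|\cos\vartheta-m|\le\sin\vartheta+(1-m)$, the coefficient of $D_0$ is at most $m^t(2+t(1-m))\le2e^{-\nu t}$ in absolute value. The coefficient of $\xi_{t-k}$ is at most $\eta km^{k-1}$, and these numbers sum to at most $\eta/(1-m)^2=1/h$. The bounds do not depend on $\sigma$, so they hold in operator norm. \qed

\section{Limits of Theorem~\ref{thm:main}}\label{app:limits}

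The following examples justify the two comments after Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:limits}
Let $d=K=2$, $W^*=I_2$, $\delta=\td=1/2$ and $N=\lfloor N^*\rfloor$, where $c>0$ is any fixed constant and $q$ is large. Use full batches, $\beta=0$ and a small constant step size, and let $T\to\infty$. In each case below, \eqref{eq:N}--\eqref{eq:M} hold, but with probability greater than $q^{-d}$ the bound \eqref{eq:main1} fails for some $L$ and some $W^{(0)}$ satisfying \eqref{eq:init}:

\emph{(i)} $\hl=p$, with $p$ close enough to $1/2$ and then $M$ large enough;

\emph{(ii)} $p=1$, $M=1$ and $\hl=1-(\log q)^{-3/4}$.
\end{proposition}

\begin{proof}
The hypotheses follow by substitution. Let $H_N$ and $H_M$ be the labeled and unlabeled Gram matrices at $(W^*,W^*)$. As $q\to\infty$, $H_N\to H$ in probability. Almost surely no activation changes near $W^*$, so $A=H_N$ and $B=H_M$ there. For fixed $L$ and small $E_0$, letting $T\to\infty$ gives $E_L=F^LE_0$ with $F=(aH_N+bH_M)^{-1}bH_M$. Thus \eqref{eq:main1} would imply, for every unit vector $E$,
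\begin{equation}\label{eq:lin}
\|F^LE-bE\|\le\big((1+\theta)a\big)^La+(1+\theta)b .
\end{equation}
Direct integration shows that $H$ has the eigenvectors $(1,s,t,st)$, $s,t=\pm1$, with the distinct eigenvalues $\frac12+t(\frac14+\frac s{2\pi})$. On the quadrant $x_1>0>x_2$ we have $\psi(W^*;x)=(x,0)$.

(i) Consider first the limit $a=b=1/2$, $\theta=0$, $H_M=H$, in which $F=(H_N+H)^{-1}H$. This matrix has positive eigenvalues, and $HF$ is symmetric. With probability tending to $1/2$ we have $(H_N)_{11}<H_{11}$, and then the top eigenvalue $f$ of $F$ exceeds $1/2$. Let $\Pi=\lim_Lf^{-L}F^L$ be its spectral projection; then $H\Pi=\Pi^TH$.

If $\Pi$ were symmetric, it would commute with $H$. Its range would then contain an eigenvector $v$ of $H$, which would also be an eigenvector of $H_N$. This has probability at most $(3/4)^N$. Indeed, for another eigenvector $v'$ of $H$, the variable $v'^TH_Nv$ has no atoms given that some labeled point lies in the quadrant above.

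So, with probability tending to $1/2$, we have $f>1/2$ and the range of $\Pi$ is not orthogonal to its kernel. Then $E^T\Pi E<0$ for some unit vector $E$, which depends only on the labeled data. For large $L$ we get $E^TF^LE<-2^{-L-1}$, and hence $\|F^LE-E/2\|>2^{-L-1}+1/2$. This violates \eqref{eq:lin} strictly. By continuity and the law of large numbers, a violation persists with probability at least $1/3$ for $p$ near $1/2$ and large $M$.

(ii) Here $b\to0$ and $\theta\to0$ as $q\to\infty$, so \eqref{eq:lin} with $L=1$ requires $\|FE\|\le1+o(1)$. Fix a unit vector $u$ with $u_1>0>u_2$, and let $E=(u,0)$. This is not an eigenvector of $H$, so $\|H^{-1}E\|>E^TH^{-1}E$. With probability of order $q^{-1/2}$, the unlabeled point $x$ has $\|x\|^2\ge\log q$ and its direction lies in a small fixed arc around $u$. Put $\psi=(x,0)$. Then $b\|\psi\|^2\to\infty$, and
\[
FE=\frac{b\,(\psi^TE)\,H_N^{-1}\psi}{a+b\,\psi^TH_N^{-1}\psi}
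\]
is close to $H^{-1}E/(E^TH^{-1}E)$, whose norm is a constant greater than $1$. Since $q^{-1/2}\gg q^{-2}$, the claim follows.
\end{proof}

\end{document}
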